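# Meta Bayesian Optimization from Unlabeled Heterogeneous Tasks: Almost Optimal Simple Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering-based meta Bayesian optimization (meta-BO) groups historical tasks so that a new task borrows only from tasks that resemble it. We determine, in the worst case and up to a subpolynomial factor, what this can achieve when the source tasks are tabulated on a finite search space. The target is drawn from a Gaussian process (GP) with unknown mean and kernel. A fraction $1/C$ of the source tasks comes from the same GP, and the rest come from an arbitrary distribution. There are no labels and no separation between clusters.

Let $\gamma$ be one plus the maximum information gain of the target's own GP, and let $\sigma$ be the noise level. We give a polynomial-time algorithm that, from about $C\gamma$ source tasks and $T\gtrsim\gamma+C$ evaluations, attains simple regret about $\sigma\sqrt{(\gamma+C)/T}$ at any fixed confidence level. For every $a>0$, the hidden factors are at most $C^a$ times a polylogarithm. Up to these factors, neither the regret nor the number of source tasks can be improved. For GPs of rank $r$ and fixed accuracy, the algorithm needs about $r+C$ evaluations, whereas any method based on the pooled mean and covariance needs about $rC$.

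**Keywords:** Bayesian optimization · Gaussian process · Meta learning · Clustering · Robust statistics

## 1 Introduction

Bayesian optimization (BO) is efficient when its GP prior fits the objective. With the correct prior, $T$ evaluations give simple regret $\tilde O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the maximum information gain [2]. Meta-BO tries to learn such a prior from earlier tasks, and this provably works when all tasks share one GP [3,4]. Real collections of tasks are heterogeneous, however, and most of their members may be irrelevant to the target.

Nguyen et al. [1] therefore cluster the source tasks, summarize each cluster by a prototype GP, and favor the prototypes that resemble the target. Their regret bound is stated in terms of the weights that the method happens to produce. It does not show that useful clusters are found or that they reduce the number of evaluations. This leaves a basic question: *can an efficient algorithm, given unlabeled heterogeneous tasks, optimize almost as fast as if it knew the target's prior?*

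There are two obstacles. First, learning a mixture of Gaussians appears to be computationally intractable [12]. Second, even when $C$ candidate priors are given, the available bounds involve the total complexity of all the candidates [6,7]. For priors of rank $r$, this is the product $rC$.

We answer the question affirmatively for simple regret, apart from an unavoidable additive cost in $C$. Our algorithm never learns the mixture. It keeps one working cluster and shrinks it by asking questions about the target, until the cluster's prototype predicts the target everywhere.

**Contributions.** For a finite search space with tabulated source tasks, we prove:

1. a polynomial-time algorithm that recovers the target uniformly by reading about $r+C$ points, given about $rC$ source tasks, when the target's GP has approximate rank $r$ (Theorem 1);
2. simple regret about $\sigma\sqrt{(\gamma_T+C)/T}$ for every kernel, given about $C(1+\gamma_T)$ source tasks and $T\gtrsim\gamma_T+C$, without knowledge of $C$ or $\gamma_T$ (Theorem 2);
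3. worst-case lower bounds for both resources, and a separation between clustering and pooling (Theorem 3).

Here "about" hides the factor $\Gamma$ in (4). It is subpolynomial at fixed confidence, but it grows polynomially with the inverse failure probability. The results are theoretical, and the constants are far from practical.

## 2 Background and Related Work

**Notation.** The search space $\mathcal V$ has $M\ge2$ points, and functions on it are vectors in $\mathbb R^{\mathcal V}$. A linear functional $\ell$ is identified with its coefficient vector. For a distribution $P$ on functions, let $\|\ell\|_P=(\mathbb E_{h\sim P}\,\ell(h)^2)^{1/2}$.

### 2.1 Background

**Target task.** The target is $f\sim P=\mathcal{GP}(\mu,k)$. Both $\mu$ and $k$ are unknown, and $\mu(x)^2+k(x,x)\le1$. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. The simple regret of an output $\hat x$ is $\max_xf(x)-f(\hat x)$.

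**Source tasks.** The learner receives $K$ tables $g_1,\dots,g_K\in\mathbb R^{\mathcal V}$. The source tasks are i.i.d. and independent of the target. Each is *relevant* with probability at least $1/C$. Conditionally on being relevant, task $i$ has an objective $f_i\sim P$, and its table satisfies $\|g_i-f_i\|_\infty\le\rho$. Irrelevant tables have an arbitrary distribution. The learner is not told which tasks are relevant.

Exact tables have $\rho=0$. A positive $\rho$ allows a function gap as in [5], or the error of filling in a table from sparse data. The model covers any mixture of GPs, with $P$ any component of weight at least $1/C$.

**Complexity of the prior.** The maximum information gain is
$$\gamma_T=\max_{\mathbf X\in\mathcal V^T}\tfrac12\log\det\big(I+\sigma^{-2}k(\mathbf X,\mathbf X)\big).$$
We call $P$ *$(r,\epsilon)$-compressible* if $k=k_1+k_2$ for positive semidefinite $k_1,k_2$ with $\operatorname{rank}k_1\le r$ and $\max_xk_2(x,x)\le\epsilon^2$. Lemma 5 shows that bounded information gain implies compressibility.

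### 2.2 Related work

**Meta-BO.** Wang, Kim and Kaelbling [3] also use source tasks tabulated on a finite set. They assume a single GP and more than $T$ source tasks. Dai et al. [5] obtain robustness to dissimilar tasks under a known kernel.

When $C$ candidate priors are supplied, Ziomek et al. [6] prove cumulative regret $\tilde O(\sqrt{CT\hat\gamma_T})$, where $\hat\gamma_T$ is the largest information gain among the candidates. Sandberg and Haghir Chehreghani [7] replace $C\hat\gamma_T$ by a sum of information gains weighted through a hyperprior. Those results control cumulative regret, which ours do not.

**Learning from a minority of inliers.** Hardt and Moitra [8] recover an $r$-dimensional subspace of $\mathbb R^d$ when the inlier fraction exceeds $r/d$, and give evidence of hardness below it. Distributional assumptions allow smaller fractions [9,10]. In fully polynomial time, Diakonikolas et al. [11] list-decode a Gaussian covariance to relative Frobenius error $\tilde O(C^4)$ from $\tilde O(M^2C^6)$ samples. These works do not treat the recovery of a new sample from a few of its coordinates. Balcan and Zhang [13] do, for independent and incoherent subspaces. We assume neither property.

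**Techniques we build on.** Removing or down-weighting points of high leverage goes back to Dunagan and Vempala [14] and Cohen et al. [15]. Grouping points of a subspace by their inner products is the idea of Heckel and Bölcskei [16]. Our noisy threshold is the sparse vector mechanism of differential privacy [17], and the use of privacy to control adaptivity follows Dwork et al. [18]. Here it preserves the *anti-concentration* of a single Gaussian sample that is tested repeatedly.

## 3 Meta Bayesian Optimization by Target-Guided Clustering

The algorithm takes positive integers $r$ and $C$, an accuracy $\Delta\in(0,\frac12]$ and a failure probability $\delta\in(0,\frac12]$. With $c_0$ a large absolute constant, it sets
$$
\begin{gathered}
L=c_0\log\frac{MK}{\Delta\delta},\quad \kappa=\frac{L^6}{\delta},\quad J=\left\lceil\sqrt{\frac{\log 4C}{\log\kappa}}\right\rceil,\quad q=4(4C)^{1/J},\\
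\tau=qL^3,\quad \Lambda=\tau\kappa^J,\quad D=rq\Lambda^2L^5,\quad n=DL,\quad \eta=\frac{\Delta}{L^3\Lambda}.
\end{gathered}\tag{1}
$$

To *read* a point $x$ is to average $\max\{1,\lceil\sigma^2/\eta^2\rceil\}$ evaluations at $x$ and store the result $y(x)$. No point is read twice. We may therefore regard $y=f+\zeta$ as a Gaussian vector drawn in advance, where the coordinates of $\zeta$ are independent with variance at most $\eta^2$.

The algorithm maintains a working cluster $A$ of source tasks. Each *step* has three stages.

**Stage 1: Prototype construction.** Let $m=|A|$. For $B\subseteq A$ and $S\subseteq\mathcal V$, define
$$
k_B=\frac1m\sum_{i\in B}g_ig_i^\top,\qquad H=k_B(S,S)+\eta^2I,\qquad \|h\|_{B,S}^2=h_S^\top H^{-1}h_S .
$$
The prototype is $\mathcal{GP}(0,k_B)$. Given the values of $h$ on $S$, with noise variance $\eta^2$, its posterior mean and variance are
$$
\mu_{B,S}[h](x)=k_B(x,S)H^{-1}h_S,\qquad s^2_{B,S}(x)=k_B(x,x)-k_B(x,S)H^{-1}k_B(S,x).
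$$

The procedure Prototype$(A)$ starts from $B=A$ and $S=\emptyset$. While $|A\setminus B|<m/(2q)$, it applies the first available rule:

1. If $\|g_i\|^2_{B,S\cup\{x\}}>D$ for some $i\in B$ and $x\in\mathcal V$, delete $i$ from $B$.
2. If $s^2_{B,S}(x)>\eta^2$ for some $x\notin S$, insert $x$ into $S$.
3. Otherwise stop, and call $(B,S)$ *complete*.

All ties are broken in a fixed order. This stage does not evaluate the target.

**Stage 2: Proposing tests.** Each task $v$ in a held-out validation group proposes two linear functionals. Define
$$
p_x(h)=\frac{h(x)-\mu_{B,S}[h](x)}{\sqrt{s^2_{B,S}(x)+\eta^2}},\qquad a_v(h)=\frac{(g_v)_S^\top H^{-1}h_S}{\|g_v\|_{B,S}},\tag{2}
$$
with $p_x=0$ for $x\in S$, and $a_v=0$ if $\|g_v\|_{B,S}=0$. Task $v$ proposes the *anchor* $a_v$ and the *probe* $p_{x_v}$, where $x_v$ maximizes $|p_x(g_v)|$.

The probe asks whether the prototype mispredicts the target where it mispredicts task $v$. The anchor asks whether the target is unusually well aligned with task $v$. All tests share the design $S$, and each probe needs one more point. This is why the costs $r$ and $C$ add.

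**Stage 3: Cluster refinement during the target task.** The steps are grouped into *epochs*, and epoch $j$ has its own threshold noise $\xi^{(j)}$. A test $\ell$ *fires* if
$$
|\ell(y)|+\xi\ \ge\ \tau+\xi^{(j)},\tag{3}
$$
where $\xi$ is drawn afresh for each test. All these noise variables are independent Laplace variables of scale $\tau/L^2$.

If a test fires, we keep only the tasks on which it is large, and the epoch ends. If no test fires, the step is *quiet*. We then accept the prototype if it is complete, and otherwise discard the tasks deleted in Stage 1.

---

**Algorithm 1.** Target-guided clustering

1. Set aside disjoint validation groups $V_1,\dots,V_J$ of $\lceil CL\rceil$ tasks each.
2. Let $A$ be the set of remaining tasks with $\|g_i\|_\infty\le2L$. Set $j=1$.
3. **While** $|A|\ge K/(8C)$:
   - Compute $(B,S)=$ Prototype$(A)$.
   - Perform the tests proposed by $V_j$ in a fixed order, stopping if one fires.
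   - **If** a test $\ell$ fires, set $A\leftarrow\{i\in A:|\ell(g_i)|\ge q\}$ and $j\leftarrow j+1$.
   - **Else if** $(B,S)$ is not complete, set $A\leftarrow B$.
   - **Else return** $\hat f$, equal to $y$ on $S$ and to $\mu_{B,S}[y]$ elsewhere, together with a maximizer $\hat x$ of $\hat f$.
4. Report failure.

---

The guarantees involve the factor
$$
\Gamma=\lambda^{c}\exp\Big(c\sqrt{\log(2C)\log\lambda}\Big),\qquad \lambda=\frac{\log(4MK/\Delta)}{\delta},\tag{4}
$$
where $c$ is a large absolute constant that may differ between the two theorems. For every $a>0$ we have $\Gamma\le(2C)^a\lambda^{c+c^2/(4a)}$.

**Theorem 1 (Uniform recovery).** *In the model of Section 2.1, suppose that $P$ is $(r,\epsilon)$-compressible and*
$$
K\ge\Gamma rC,\qquad \epsilon+\rho\sqrt r\le\Delta/\Gamma .
$$
*Then Algorithm 1 makes at most $\Gamma(r+C)(1+\sigma^2/\Delta^2)$ evaluations. Apart from averaging them, it uses $(MK)^{O(1)}$ arithmetic operations, with an absolute exponent. With probability at least $1-\delta$, it returns $\hat f$ with $\|\hat f-f\|_\infty\le\Delta$, and so $\hat x$ has simple regret at most $2\Delta$.*

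**Theorem 2 (Regret bound).** *Let $0<\sigma\le1$ and $\gamma=1+\gamma_T$, and define $\Gamma$ by (4) with $\Delta=\sigma/T$. There is a polynomial-time algorithm, given only the tables, $T$, $\sigma$ and $\delta$, that makes at most $T$ evaluations and has the following property. In the model of Section 2.1, if $K\ge\Gamma C\gamma$ and $T\ge\Gamma(\gamma+C)$, then with probability at least $1-\delta$,*
$$
\max_xf(x)-f(\hat x)\ \le\ \Gamma\left(\sigma\sqrt{\frac{\gamma+C}{T}}+\rho\sqrt\gamma\right).
$$

*Remark 1.* The bound involves only the information gain of the target's own GP. The irrelevant tasks may be arbitrarily complex, and they may imitate the relevant ones on most of the search space. When $C\le\gamma$ and the tables are exact, Theorem 2 recovers the known-prior bound up to $\Gamma$.

*Remark 2.* The main difficulty is that later tests depend on the target through the earlier ones. A bad task distribution could exploit this to locate a direction in which $P$ has large variance but the target happens to be small. A quiet step could then discard the relevant tasks. Lemma 4 shows that the noise in (3) limits this effect to a factor $\kappa$ per epoch, while each epoch shrinks the cluster by a factor $q$. Balancing $\kappa^J$ against $q\approx C^{1/J}$ gives (4).

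## 4 Optimality and the Benefit of Clustering

In this section, an *instance* is an equal-weight mixture of $C$ GPs of rank at most $r$, normalized as in Section 2.1. Source tables are exact draws from the mixture, and the target is drawn from one component.

**Theorem 3 (Lower bounds).** *There are absolute constants $c_1,c_2>0$ such that, in each case below, every algorithm with $T$ evaluations has an instance on which its simple regret is at least the stated value with probability at least $1/2$.*

1. *(Evaluations.) If $r+C\ge c_2$ and $T\ge\sigma^2(r+C)$, the value is $c_1\sigma\sqrt{(r+C)/T}/\log(r+C)$. This holds even if the mixture is revealed. The instance has $\gamma_T\le r$ and $M=\max\{r,C\}$.*
2. *(Source tasks.) If $K\le rC/40$, $T\ge c_2$ and $r\ge c_2\log T$, the value is $1$. The instance has $M=T^{200}$.*
3. *(Pooling.) Suppose the algorithm receives only the exact mean and covariance of the mixture. If $r\ge c_2$ and $T+1\le rC/4$, the value is $c_1/\sqrt{\log r}$. The instance has $M=rC$.*

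*Parts 2 and 3 hold even for noiseless evaluations.*

*Remark 3.* A normalized GP of rank $r$ has $\gamma_T\le\frac r2\log(1+T/\sigma^2)$. Parts 1 and 2 thus show that, for exact tables, both the regret and the number of source tasks in Theorem 2 are minimax optimal up to $\Gamma$. On the instances of part 3, Algorithm 1 beats the stated regret with about $r+C$ evaluations. Clustering therefore saves a factor of about $\min\{r,C\}$ over every use of the pooled moments.

## 5 Conclusions

With tabulated source tasks, heterogeneous meta-BO can be solved almost optimally in polynomial time, without labels, separation or a known kernel. It suffices to refine one cluster with the help of the target, which avoids learning the mixture.

We have not proved corresponding bounds for expected or cumulative regret. It is also open whether $\Gamma$ can be made polylogarithmic in $C$ and $1/\delta$, and whether sparse source tasks can be handled better than through the table error $\rho$.

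## Appendix 1: Guarantees for Target-Guided Clustering

Each of $L$, $q$ and $\Lambda$ is bounded by an expression of the form (4). If $c$ is large enough, the hypotheses of Theorem 1 therefore imply
$$
\epsilon\le\frac{\eta}{qL^3},\qquad \rho\le\frac{\eta}{\sqrt n},\qquad K\ge CnL^7.\tag{5}
$$
We assume (5) until the end of the proof of Theorem 1.

Since $4C\le K$, we have $\log(1/\eta)=O(L/c_0+\log L)$. Taking $c_0$ large, we may assume that $L$ exceeds any given constant, and that
$$
J\le L/3,\qquad 1+\log(1+4ML^2/\eta^2)\le L/2.\tag{6}
$$

We use three facts about a real Gaussian $X$ with arbitrary mean and $\mathbb EX^2=1$:
$$
\Pr(|X|>L)\le e^{-L^2/4},\qquad \Pr(|X|\le t)\le4t,\qquad \mathbb EX^4\le3.\tag{7}
$$
For the second, either the standard deviation is at least $1/2$ or the mean exceeds $0.86$ in absolute value. In both cases the density on $[-\frac14,\frac14]$ is at most $1$.

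### A.1 Deterministic properties

Call $\ell$ a *unit functional* for $B$ if it has at most $n$ nonzero coefficients and
$$
\frac1m\sum_{i\in B}\ell(g_i)^2+\eta^2\|\ell\|_2^2\le1.\tag{8}
$$
Such a functional satisfies
$$
\operatorname{Var}\ell(\zeta)\le1,\qquad \|\ell\|_1\le\sqrt n/\eta,\qquad |\ell(g_i)-\ell(f_i)|\le1\ \text{ for relevant } i.\tag{9}
$$

The norm $\|h\|_{B,S}$ is the maximum of $\ell(h)$ over functionals supported on $S$ that satisfy (8). It can therefore only increase when $B$ shrinks or $S$ grows. By the Schur complement formula, the functionals in (2) satisfy (8), and
$$
\|h\|^2_{B,S\cup\{x\}}=\|h\|^2_{B,S}+p_x(h)^2.\tag{10}
$$

**Lemma 1.** *The output of* Prototype$(A)$ *has $|S|\le n-1$, so all $p_x$ and $a_v$ are unit functionals. Every $i\in A\setminus B$ satisfies*
$$\|g_i\|^2_{B,S}+\max_xp_x(g_i)^2>D.$$

*Proof.* The last claim follows from rule 1, monotonicity and (10).

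For the bound on $|S|$, let $X=(g_i(x))_{i\in B,x\in S}$ and $W=XX^\top/(m\eta^2)$. Consider the potential
$$
F=\log\det(I+W)=\log\det\big(I+\eta^{-2}k_B(S,S)\big).
$$
It starts at zero. Inserting $x$ raises it by $\log(1+s^2_{B,S}(x)/\eta^2)>\log2$.

Take the state just after an insertion, and let $Q=W(I+W)^{-1}$. Rule 1 was unavailable before the insertion, so $Q_{ii}=\|g_i\|^2_{B,S}/m\le D/m$. By Jacobi's identity for complementary minors, deleting a set $E\subseteq B$ lowers $F$ by $-\log\det(I-Q_{EE})$.

We have $\|W\|\le b:=4ML^2/\eta^2$, so the eigenvalues of $Q_{EE}$ lie in $[0,b/(1+b)]$. On this interval, convexity and (6) give
$$-\log(1-t)\le t\big(1+\log(1+b)\big)\le tL/2.$$
The decrease in $F$ is thus at most $(DL/2)|E|/m$.

Apply this to the set deleted between each insertion and the next. After the last insertion, apply it to $E=B$, which would bring $F$ to zero. These sets are disjoint subsets of $A$. Hence $|S|\log2\le DL/2$, and $|S|\le n-1$. ∎

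**Counting steps and evaluations.** Inside the loop, $m\ge K/(8C)\ge4q$. If $\ell$ fires, then by (8) at most $m/q^2$ tasks of $B$ are kept. The new cluster therefore has at most
$$m/q^2+m/(2q)+1\le m/q$$
members. Since $q^J\ge16C$, every step has $j\le J$.

Each step that does not return shrinks $A$ by at least a factor $1-1/(2q)$. So there are at most $2q\log(8C)+1\le qL$ steps, and the number of evaluations is at most
$$
qL\,(n+2CL)\,(1+\sigma^2/\eta^2)\le\Gamma(r+C)(1+\sigma^2/\Delta^2).
$$

There are also at most $K$ steps. Each call to Prototype applies at most $K+M$ rules, using elementary linear algebra. This proves the resource bounds in Theorem 1.

### A.2 Regularity of the relevant tasks

Let $\mathcal R$ be the set of relevant tasks outside the validation groups.

**Lemma 2.** *With probability at least $1-\delta/4$, we have $|\mathcal R|\ge K/(4C)$, the initial cluster contains $\mathcal R$, and the following hold for every $\ell$ with at most $n$ nonzero coefficients.*

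- *(a) Every relevant task, including those in validation groups, satisfies $|\ell(f_i)|\le L\sqrt r\,\|\ell\|_P+L\epsilon\|\ell\|_1$.*
- *(b) $|\mathcal R|^{-1}\sum_{i\in\mathcal R}\ell(f_i)^2\le8\|\ell\|_P^2$.*
- *(c) If $\|\ell\|_P>0$ and $t>0$, the fraction of $i\in\mathcal R$ with $|\ell(f_i)|\le t\|\ell\|_P$ is at most $4t+L^{-2}$.*

*Proof.* The validation groups use at most $K/2$ tasks, so a Chernoff bound gives $|\mathcal R|\ge K/(4C)\ge nL^7/4$. Condition on which tasks are relevant. By (7) and a union bound, all relevant tasks have $\|g_i\|_\infty\le L+\rho\le2L$.

(a) Write $f_i=\mu+\Phi z_i+h_i$, where $\Phi\Phi^\top=k_1$, $z_i\sim\mathcal N(0,I_r)$ and $h_i\sim\mathcal{GP}(0,k_2)$. By Gaussian tail bounds, $1+\|z_i\|^2\le L^2r$ and $\|h_i\|_\infty\le L\epsilon$ for all relevant $i$. Since $\ell(\mu)^2+\|\Phi^\top\ell\|_2^2\le\|\ell\|_P^2$, the claim follows from Cauchy–Schwarz.

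(b) Fix a support of size at most $n$. There are at most $(M+1)^n$ choices. A standard Gaussian matrix with $|\mathcal R|$ rows and at most $|\mathcal R|/4$ columns has norm at most $2\sqrt{|\mathcal R|}$, except with probability $e^{-|\mathcal R|/8}$ [19]. Hence the average of $\ell(f_i-\mu)^2$ is at most $4\operatorname{Var}\ell(f)$ for all $\ell$ on this support. Now use $\ell(f_i)^2\le2\ell(\mu)^2+2\ell(f_i-\mu)^2$.

(c) On a fixed support, slabs have VC dimension $O(n)$. By the VC theorem [19] and bounded differences, their empirical frequencies are uniformly within $O(\sqrt{nL/|\mathcal R|})\le L^{-2}$ of their probabilities, except with probability $e^{-nL}$. Now use (7).

After a union bound over supports, all failure probabilities sum to at most $\delta/4$. ∎

For a prototype $(B,S)$, define
$$
u=\max_x\|p_x\|_P,\qquad w^2=\mathbb E_{h\sim P}\|h\|^2_{B,S}.
$$

**Lemma 3.** *With probability at least $1-\delta/4$, the following hold in every step, where $j$ is the current epoch.*

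- *(a) Some relevant $v\in V_j$ has $\max_x|p_x(f_v)|\ge u/2$.*
- *(b) Some relevant $v\in V_j$ has $\|f_v\|_{B,S}\ge w/2$.*
- *(c) Every relevant $v\in V_j$ has $|p_x(f_v)|\le L\|p_x\|_P$ for all $x$.*

*Proof.* The cluster at the start of epoch $j$ is independent of $V_j$. It determines the at most $K$ prototypes that can occur in that epoch, because a quiet step only replaces $A$ by $B$. Condition on this cluster and fix one of the prototypes.

By (7) and Cauchy–Schwarz, every Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(\|Y\|^2\ge\tfrac14\mathbb E\|Y\|^2\big)\ge3/16.$$
Apply this to $H^{-1/2}(f_v)_S$, and to $p_x(f_v)$ for an $x$ attaining $u$. Each task in $V_j$ is a witness for (a) with probability at least $3/(16C)$, and likewise for (b). So each of these claims fails with probability at most $e^{-3L/16}$.

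Claim (c) fails with probability at most $KMe^{-L^2/4}$. A union bound over at most $JK$ prototypes completes the proof. ∎

### A.3 Reliability of adaptively chosen tests

**Lemma 4.** *Condition on all source data. With probability at least $1-\delta/2$:*

- *(a) every test that fires has $\|\ell\|_P\ge qL^2/3$;*
- *(b) every test that is performed and does not fire has $\|\ell\|_P\le\Lambda$;*
- *(c) $\|\zeta\|_\infty\le L\eta$, and in every step $|p_x(y)|\le L(\|p_x\|_P+1)$ for all $x$.*

*Proof.* Write $y=\mu+\Sigma^{1/2}z$ with $z$ standard Gaussian, and let $\|\ell\|_y^2=\mathbb E\,\ell(y)^2$. By (9), a unit functional has $\|\ell\|_P\le\|\ell\|_y\le\|\ell\|_P+1$.

A *history* records the position of the firing test in each completed epoch. It determines the ordered list of tests that the next epoch performs if none fires. This list has length at most $2K^2$. Over all histories, there are therefore at most $(MK)^{5J}$ possible functionals $p_x$ and $a_v$.

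For each of them, write $\ell(y)=\alpha+\beta Z$, where $\beta\ge0$ and $Z=\langle e,z\rangle$ for a unit vector $e$. Let $\mathcal E$ be the event that:

- $|Z|\le L-1$ for all these functionals;
- every Laplace variable has absolute value at most $\tau/4$;
- $\|\zeta\|_\infty\le L\eta$.

We have $J\log(MK)\le L^2/(3c_0)$, and at most $3JK^2$ Laplace variables are drawn. Hence $\Pr(\mathcal E)\ge1-\delta/4$.

On $\mathcal E$ we have $|\ell(y)|\le L\|\ell\|_y$, which gives (c). A firing test has $|\ell(y)|\ge\tau/2$, so $\|\ell\|_P\ge qL^2/2-1$, which gives (a). A test that does not fire has $|\ell(y)|\le2\tau$. It remains to prove (b).

*A modified process.* Put $\Lambda_j=\tau\kappa^j$. Call a test in epoch $j$ *oversized* if $\|\ell\|_y>\Lambda_j$. The modified process uses the same randomness as the algorithm, but oversized tests fire automatically. The two processes agree until an oversized test first fails to fire in the algorithm. That test is necessarily the first oversized test of its epoch.

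Fix $j\le J$ and a history $\omega$ of the first $j-1$ epochs of the modified process. Let $\pi_\omega(z)$ be its probability given $z$.

*The history depends smoothly on the target.* Put $s=\tau/L^3$ and $\theta=s/\Lambda_{j-1}\le L^{-3}$. We claim that
$$
\pi_\omega(z)\le \mathrm e\,\pi_\omega(z')\qquad\text{whenever }\|z-z'\|\le\theta.\tag{11}
$$

The probability $\pi_\omega$ is a product over epochs. In each epoch, the event says that certain tests do not fire and that the next test does. The last requirement is absent if that test is oversized. Every test constrained in this way has $\|\ell\|_y\le\Lambda_{j-1}$, so replacing $z$ by $z'$ changes $|\ell(y)|$ by at most $s$.

Raise the threshold noise of the epoch by $s$, and the noise of its firing test by $2s$. This maps the event for $z$ into the event for $z'$. It changes the Laplace density by a factor of at most $\exp(3sL^2/\tau)=\mathrm e^{3/L}$. Since $J\le L/3$, (11) follows.

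*Anti-concentration survives.* Let $\ell$ be the first oversized test on the list that follows $\omega$, if there is one. Write $\ell(y)=\alpha+\beta\langle e,z\rangle$, and consider the interval
$$
\mathcal I=\{t:\ |t|\le L,\ |\alpha+\beta t|\le2\tau\}.
$$
If $\mathcal I$ is nonempty, then $\Lambda_j<|\alpha|+\beta\le2\tau+(L+1)\beta$. Hence $\beta\ge\Lambda_j/(2L)$, and $\mathcal I$ has length at most $\iota=8\tau L/\Lambda_j$.

Translate the slab $\{z:\langle e,z\rangle\in\mathcal I\}$ by $i\iota e$ for the integers $0\le i\le\theta/\iota$. There are at least $\theta/\iota$ translates, and they overlap only in null sets. Each translation decreases the Gaussian density on the slab by a factor of at most $\exp(L\theta+\theta^2/2)\le\mathrm e$. By (11), it decreases $\pi_\omega$ by a factor of at most $\mathrm e$. Therefore
$$
\Pr\big(\omega,\ \langle e,z\rangle\in\mathcal I\big)\le\mathrm e^2\,\frac{\iota}{\theta}\,\Pr(\omega)=\frac{8\mathrm e^2L^4}{\kappa}\Pr(\omega).
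$$

Summing over $\omega$ and $j$ gives at most $60JL^4/\kappa\le\delta/4$. On $\mathcal E$, and outside these events, every oversized test that is performed fires. Since $\Lambda_j\le\Lambda$, this proves (b). ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The resource bounds were proved in A.1. Assume the conclusions of Lemmas 2–4, which hold together with probability at least $1-\delta$. We show that most of $\mathcal R$ stays in the cluster, and that the output is accurate.

Put $G=L\sqrt r\,\Lambda$, so that $G^2=D/(qL^3)$. By (5), $L\epsilon\sqrt n/\eta\le G$. Lemma 2(a) and (9) then give, for every unit functional and every relevant task,
$$
|\ell(g_i)|\le L\sqrt r\,\|\ell\|_P+2G.\tag{12}
$$
Also by (9), the norms $\|g_i\|_{B,S}$ and $\|f_i\|_{B,S}$ differ by at most $1$.

*Steps in which a test fires.* A task $i\in\mathcal R$ is discarded only if $|\ell(f_i)|\le q+1$. By Lemmas 4(a) and 2(c), the fraction of $\mathcal R$ lost is at most
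$$
\frac{4(q+1)}{qL^2/3}+\frac1{L^2}\le\frac{16}{L^2}.
$$

*Quiet steps.* By Lemma 4(b), every proposed test has $\|\ell\|_P\le\Lambda$. For the witness $v$ of Lemma 3(a), Lemma 3(c) gives
$$
u/2-1\le\max_x|p_x(g_v)|=|p_{x_v}(g_v)|\le L\Lambda+1 .
$$
For the witness $v$ of Lemma 3(b), inequality (12) gives
$$
w/2-1\le\|g_v\|_{B,S}=a_v(g_v)\le3G .
$$
Consequently,
$$
u\le3L\Lambda,\qquad w\le8G.\tag{13}
$$

By (12) and (13), every $i\in\mathcal R$ satisfies
$$\max_xp_x(g_i)^2\le(4LG)^2=16D/(qL)\le D/2.$$
By Lemma 1, such a task can lie in $A\setminus B$ only if $\|g_i\|^2_{B,S}>D/2$.

The squared norm $\|\cdot\|^2_{B,S}$ is a sum of squares of functionals supported on $S$. Lemma 2(b) holds uniformly over such functionals, so
$$
\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\|g_i\|^2_{B,S}\le16w^2+2\le1026\,G^2 .
$$
By Markov's inequality, the step loses a fraction of $\mathcal R$ that is at most $2052/(qL^3)\le1/(qL^2)$.

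*The algorithm returns.* There are at most $J$ firings and at most $qL$ steps. The total fraction of $\mathcal R$ lost is thus at most $16J/L^2+1/L<1/2$. Hence $|A|\ge K/(8C)$ throughout, and the algorithm does not report failure. It must return in a quiet step with a complete prototype.

*The output is accurate.* For $x\notin S$, completeness gives $s^2_{B,S}(x)\le\eta^2$. By Lemma 4(c) and (13),
$$
|y(x)-\hat f(x)|\le\sqrt2\,\eta\,|p_x(y)|\le\sqrt2\,\eta L(3L\Lambda+1).
$$
On $S$ we have $\hat f=y$. Adding $\|\zeta\|_\infty\le L\eta$ gives $\|\hat f-f\|_\infty\le\eta L^3\Lambda=\Delta$. ∎

**Lemma 5.** *If $r=\lfloor\gamma_T\rfloor+1\le T$, then $P$ is $(r,4\sigma\sqrt{r/T})$-compressible.*

*Proof.* Let $\epsilon=4\sigma\sqrt{r/T}$. Repeatedly select a point whose conditional variance, given the exact values at the points already selected, exceeds $\epsilon^2$.

Suppose $r$ points can be selected, and evaluate each of them $\lfloor T/r\rfloor\ge T/(2r)$ times. Noisy conditioning leaves at least as much variance as exact conditioning. By the chain rule, the information gain is therefore at least
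$$
\frac r2\log\Big(1+\frac{\epsilon^2T}{2r\sigma^2}\Big)=\frac r2\log9>\gamma_T,
$$
a contradiction. So the selection stops with fewer than $r$ points. Take $k_2$ to be the conditional covariance given these points, and $k_1=k-k_2$. ∎

**Proof of Theorem 2.** Run Algorithm 1, with failure probability $\delta/2$, for all triples $(r',C',\Delta')$ of powers of two with $1\le r',C'\le K$ and $\sigma/T\le\Delta'\le1/2$. There are $R=O(\log^3(KT/\sigma))$ triples.

Stop a run, with an arbitrary output, if it lacks validation tasks, reports failure, or would exceed $\lfloor T/(2R)\rfloor$ evaluations. Then evaluate each of the $R$ outputs $\lfloor T/(2R)\rfloor$ times and return the one with the best average. With probability at least $1-\delta/4$, this last selection loses $O(\sigma\sqrt{R\log(R/\delta)/T})$.

Let $r$ and $\epsilon$ be as in Lemma 5. Let $r'\in[r,2r)$ and $C'\in[C,2C)$ be powers of two. Let $\Gamma_1$ be the factor in Theorem 1 for $C'$, accuracy $\sigma/T$ and failure probability $\delta/2$. It also bounds that factor for every larger accuracy. Put
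$$
\Delta_0=\Gamma_1\Big(4\sigma\sqrt{R(r'+C')/T}+\rho\sqrt{r'}\Big).
$$

Suppose $\Delta_0\le1/4$, and consider the run with $\Delta'\in[\Delta_0,2\Delta_0)$. It satisfies $\epsilon+\rho\sqrt{r'}\le\Delta'/\Gamma_1$. If the constant $c$ in Theorem 2 is large enough, the hypotheses give
$$K\ge\Gamma_1r'C',\qquad T\ge8R\Gamma_1(r'+C').$$
By Theorem 1, this run uses at most $T/(4R)$ evaluations, and its regret is at most $4\Delta_0$ with probability at least $1-\delta/2$. Together with the selection error, this is within the claimed bound.

If $\Delta_0>1/4$, the claim holds for any output. Indeed, $2\|f\|_\infty=O(\sqrt{\log(M/\delta)})$ with probability at least $1-\delta$, and this factor is absorbed by increasing $c$. ∎

## Appendix 2: Proof of the Lower Bounds

In each case we randomize the instance, and averaging then yields a fixed one. We use two standard observations.

**Locating one point.** Suppose a uniformly random point $x^*$ among $N$ has a fixed value in $[-b,b]$, and the other values are i.i.d. from a distribution on $[-b,b]$. Then
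$$
\Pr(\hat x=x^*)\le\frac1N+\sqrt{\frac{Tb^2}{N\sigma^2}}.\tag{14}
$$
To see this, draw all $N$ values i.i.d. and condition on them. Let $T_x$ be the expected number of evaluations of $x$ on this function. Overwriting the value at $x$ changes the law of the observations by a KL divergence of at most $2b^2T_x/\sigma^2$. Pinsker's inequality, averaged over $x$, gives (14).

**The top gap.** For large $r$, with probability at least $0.85$, the two largest of $r$ i.i.d. standard Gaussians are positive and differ by at least $1/(30\sqrt{\log r})$.

Indeed, the second largest value $t$ lies in $[0,2\sqrt{\log r}]$ with probability tending to one. Given $t$, the largest is a Gaussian conditioned to exceed $t$. Its density is at most $t+1\le3\sqrt{\log r}$.

**Proof of part 1.** Put $N=\max\{r,C\}$ and $b=\frac18\sigma\sqrt{N/T}\le1$.

If $C\ge r$, let the components be the deterministic functions $b\,\mathbf 1_{\{x\}}$ on $C$ points, and choose the target's component uniformly. By (14), the regret equals $b$ with probability at least $1/2$.

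If $r>C$, let every component have i.i.d. $\mathcal N(0,s^2)$ values on $r$ points, with $s=b/(2\sqrt{\log r})$. Then $\gamma_T\le Ts^2/(2\sigma^2)\le r$. With probability at least $1-2/r$, all values lie in $[-b,b]$. Conditionally on this event and on the maximum value, (14) applies. Combining it with the top gap shows that the regret is at least $b/(60\log r)$ with probability at least $1/2$.

**Proof of part 2.** Round $r$ down to an even number, so that still $K\le rC/20$. Draw features $\phi_x\sim\mathcal N(0,I_r/(2r))$ independently for $M=T^{200}$ points. Let $P$ be the law of $x\mapsto\langle\phi_x,z\rangle$ with $z\sim\mathcal N(0,I_r)$, and let the other components be the zero function.

The normalization $\max_x\|\phi_x\|\le1$ fails with probability at most $Me^{-r/8}$. By Markov's inequality, at most $r/2$ source tasks are relevant with probability at least $0.9$.

In that case, choose a subspace $U$ of dimension $r/2$ that contains their latent vectors, independently of the features and of the target's latent vector. Reveal $U$, all latent vectors, and the projections of all features onto $U$. This determines every source table.

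Now $f=f'+f''$, where $f'$ is known and $f''$ comes from $U^\perp$. Given $U$ and the latent vectors, $f'$ and $f''$ are independent, and each has i.i.d. centered Gaussian coordinates. Moreover, $f''$ is independent of the revealed projections. Both coordinate variances lie in $[0.24,0.26]$ with probability tending to one as $c_2$ grows.

Put $t=\sqrt{2\log M}$. The values of $f''$ at the at most $T+1$ distinct points that are evaluated or returned are i.i.d. So, again with probability tending to one,
$$
\max_x f(x)\ge0.68\,t,\qquad \max_x f'(x)\le0.51\,t,\qquad f''(\hat x)\le0.04\,t .
$$
With probability more than $1/2$, the instance is normalized and the regret is at least $0.13\,t\ge1$.

**Proof of part 3.** Partition $rC$ points uniformly at random into $C$ blocks of size $r$. Each component has i.i.d. standard Gaussian values on its own block and vanishes elsewhere. The mixture has mean zero and covariance $I/C$ for every partition, so these moments reveal nothing about the partition.

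Averaged over partitions, the coordinates of the target are exchangeable. Its maximizer is therefore among the points evaluated or returned with probability at most $(T+1)/(rC)\le1/4$, whenever the maximum is positive. By the top gap, the regret is at least $1/(30\sqrt{\log r})$ with probability at least $0.85-0.25>1/2$. ∎
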